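# Full counting statistics of long-range Riesz gases in confinement: a phase transition of continuously varying order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of particles in a domain for a confined Riesz gas in $\mathbb R^d$ with long-range exponent $-2<k<d$, in the regime where energy dominates entropy. The boundary of the domain is smooth and compact, and lies where the equilibrium density is continuous and positive. We determine the singularity of the large deviation function at the typical fraction $c^*$ of particles. Put $a=d-k$ and let $\kappa$ be the deviation from $c^*$. For $a>1$ the function behaves as $|\kappa|^{1+a}$, and for $a=1$ as $\kappa^2/\log(1/|\kappa|)$. For $a<1$, if the gas has connected support and a regular edge (as in a harmonic trap), it is asymptotically a polynomial plus a multiple of $|\kappa|^{1+1/a}$. The amplitudes involve an integral over the boundary and a constant that we compute for $a\le2$. For the harmonically confined 1d gas with $0<|k|<1$ and a centred box inside its support, we obtain the whole phase diagram. The large deviation function is analytic at every fraction in $(0,1)$ other than $c^*$. It is analytic at $c^*$ exactly when $k=2/3,4/5,6/7,\dots$

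## 1. Introduction

The distribution of the number of particles in a region, known as the full counting statistics (FCS), is a direct probe of correlations in a many-body system. Its tails are described by a large deviation function (LDF). A singularity of the LDF signals a change in the way the system produces a rare fluctuation. In repulsive gases such singularities are very often of third order [2, 3].

The Riesz gas lets one ask how this depends on the range of the interaction. We consider $N$ particles in $\mathbb R^d$ with Boltzmann weight $e^{-B_NE_N}$, where

$$E_N=\frac1N\sum_iV(x_i)+\frac1{2N^2}\sum_{i\ne j}g(x_i-x_j),\qquad g(x)=J\,\mathrm{sgn}(k)|x|^{-k}.\tag{1}$$

Here $J>0$ and $-2<k<d$, with $g=-J\log|x|$ for $k=0$. The trap $V$ is smooth and grows at least quadratically, and $B_N/N\to\infty$. The harmonically confined 1d gas at fixed inverse temperature $\beta$ takes this form when positions are divided by $N^{1/(k+2)}$, with $B_N=\beta N^{(k+4)/(k+2)}$.

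Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [1] computed the LDF of the fraction $c$ of particles in a box for the short-range 1d gas, $k>1$. They found that it is analytic at the typical fraction $c^*$, and singular at a smaller fraction $\bar c$ where a hole closes. They pointed out that the two solved long-range models are instead singular at $c^*$. These are the log-gas [4, 5] and the one-component plasma, $k=-1$ [6, 7]. They asked what happens for general $k<1$.

In higher dimensions, number large deviations have been studied for Coulomb interactions [8–10]. For other long-range exponents there are results on the variance and on Gaussian fluctuations of counts [11, 12], on smooth linear statistics [13, 14], and on gases pushed by a wall [15, 16]. To our knowledge, the singularity of the counting LDF was not known for these exponents, even in $d=1$.

We find it in every dimension, under the regularity assumptions of Section 2. Its exponent is

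$$1+\max\Big(d-k,\ \frac1{d-k}\Big),$$

with a logarithmic correction at $k=d-1$. It equals 3 only at the Coulomb point $k=d-2$ and at $k=d-\frac12$. In one dimension with $0<k<1$ it is $(2-k)/(1-k)$, which diverges as the short-range regime is approached.

The proof reduces the problem to a thin layer along the boundary. Reductions of this kind are familiar from nonlocal phase-field models [17], and one is used for a hard wall in [16]. We also use the transport method of random matrix theory [18], in a form that works to all orders.

Section 2 fixes the notation and Section 3 states the results. Section 4 derives the singularity in any dimension. Section 5 treats the harmonically confined 1d gas, and Section 6 concludes. Three technical proofs are placed in the appendices.

## 2. Properties of the long-range Riesz gas and notation

Throughout, $a=d-k>0$, $\Lambda^a=(-\Delta)^{a/2}$, and $\|f\|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat f|^2d\xi$. We use the same notation on $\mathbb R$. Away from $\xi=0$,

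$$\hat g(\xi)=\gamma|\xi|^{-a},\qquad \gamma=J\pi^{d/2}2^a\,\frac{\Gamma(a/2)}{|\Gamma(k/2)|},$$

with $\gamma=J\pi^{d/2}2^{d-1}\Gamma(d/2)$ for $k=0$.

We recall some standard facts [19, 22]. The energy $\mathcal E[\mu]=\int V\,d\mu+\frac12\iint g\,d\mu\,d\mu$ is strictly convex on probability measures. Its minimiser $\mu_0$ has compact support $\Sigma$. For a suitable constant $\lambda_0$, the function $\zeta_0=g*\mu_0+V-\lambda_0$ is nonnegative and vanishes on $\Sigma$, up to sets of zero capacity. Moreover,

$$\mathcal E[\mu]-\mathcal E[\mu_0]=\frac\gamma2\|\mu-\mu_0\|_{-a/2}^2+\int\zeta_0\,d\mu.\tag{2}$$

Let $\mathcal N$ be the number of particles in an open set $\Omega$, and let $c^*=\mu_0(\Omega)$. We always assume (A). We assume (B) only when $a<1$.

**(A)** The boundary $\partial\Omega$ is a nonempty smooth compact hypersurface, with $\Omega$ on one side. Near $\partial\Omega$, the measure $\mu_0$ has a continuous positive density $\rho_0$.

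**(B)** The support $\Sigma$ is the closure of a smooth connected domain. The density of $\mu_0$ is $\mathsf d^{1-a/2}$ times a positive function in $C^\infty(\Sigma)$, where $\mathsf d$ is smooth, positive inside $\Sigma$, and equal to the distance to $\partial\Sigma$ near $\partial\Sigma$. Also $\zeta_0\ge C^{-1}\min(1,\mathrm{dist}(\cdot,\Sigma))^{1+a/2}$.

In $d=1$, $\partial\Omega$ is a finite set and integrals over it are sums. Both the box and the half-line (the index problem) are allowed.

For $V=|x|^2/2$ and $a<4$, one has $\rho_0=A_0(l_0^2-|x|^2)_+^{1-a/2}$ for constants $A_0,l_0>0$ [20, 21]. So (A) holds for any smooth boundary inside the open ball of radius $l_0$. For $a<1$, (B) holds as well. Indeed, $\Delta g$ is then a positive multiple of $|x|^{-k-2}$. Outside the ball this gives $\Delta\zeta_0\ge d$, and close to it $\Delta\zeta_0\ge C^{-1}(|x|-l_0)^{a/2-1}$. Since $\zeta_0$ is radial and $C^1$, two integrations give the bound in (B).

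**Proposition 1.** *If the integers $n_N$ satisfy $n_N/N\to c\in(0,1)$, then*

$$-\frac{\log\mathrm{Prob}[\mathcal N=n_N]}{B_N}\to\Phi(c):=\min\big\{\mathcal E[\mu]-\mathcal E[\mu_0]:\ \mu(\Omega)\le c\le\mu(\overline\Omega)\big\}.\tag{3}$$

*Conditioned on $\mathcal N=n_N$, the empirical measure converges in probability to the unique minimiser $\mu_c$.*

This is a routine consequence of known results (Appendix A). Our subject is the convex function $\Phi$.

## 3. Summary of the main results

For $a\ne1$ define

$$\mathcal A=K_a\,\gamma^{-1/a}\int_{\partial\Omega}\rho_0^{\,1-1/a}.\tag{4}$$

The constant $K_a$ is the minimum of the one-dimensional problem (10). It is positive for $a>1$. For $0<a\le2$, $a\neq1$, it equals

$$K_a=\frac{a^2\,m_a^{1/a}}{2(a^2-1)},\qquad m_a=\frac{2\,\Gamma(a)^2}{\Gamma(a/2)^2}.\tag{5}$$

**Theorem 1.** *Assume (A), and let $\kappa\to0$ with either sign.*

*(i) If $a>1$, then*
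$$\Phi(c^*+\kappa)\sim\frac{a^a}{(a+1)^{a+1}}\,\mathcal A^{-a}\,|\kappa|^{1+a}.$$

*(ii) If $a=1$, then*
$$\Phi(c^*+\kappa)\sim\frac{\pi\gamma}{2|\partial\Omega|}\,\frac{\kappa^2}{\log(1/|\kappa|)}.$$

*(iii) If $a<1$ and (B) holds, there are $\sigma^2\in(0,\infty)$ and a polynomial $P(\kappa)=\kappa^2/(2\sigma^2)+O(\kappa^3)$ such that*
$$\Phi(c^*+\kappa)=P(\kappa)+|\mathcal A|\,\Big|\frac\kappa{\sigma^2}\Big|^{1+1/a}+o\big(|\kappa|^{1+1/a}\big).$$

Thus $\Phi$ is non-analytic at $c^*$ when $a=1$, and whenever $1+\max(a,1/a)$ is not an even integer.

*Known cases.* For the index of the 1d log-gas with $J=1$, part (ii) gives $\pi^2\kappa^2/(2\log(1/|\kappa|))$, as in [4]. For Coulomb gases, part (i) gives $\frac\gamma6|\kappa|^3(\int_{\partial\Omega}\sqrt{\rho_0})^{-2}$, a cubic law as in [6–9].

*The harmonically confined 1d gas.* Here we can describe all fractions, and also decide the even exponents.

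**Theorem 2.** *Let $d=1$, $V=x^2/2$, $0<|k|<1$, and $\Omega=(-w,w)$ with $0<w<l_0$. Let $0<c<1$.*

*(i) For $c\ne c^*(w)$, the support of $\mu_c$ consists of three intervals:*
$$\begin{aligned}&[-l,-w]\cup[-\bar l,\bar l]\cup[w,l],&&0<\bar l<w<l,&&\text{if }c<c^*(w),\\&[-l,-\bar l]\cup[-w,w]\cup[\bar l,l],&&w<\bar l<l,&&\text{if }c>c^*(w).\end{aligned}$$
*The density diverges with exponent $(k-1)/2$ at $\pm w$ and vanishes with exponent $(k+1)/2$ at the other endpoints. The functions $\Phi$, $l$ and $\bar l$ are real analytic in $(c,w)$ on both regions.*

*(ii) Let $0<k<1$ and fix $w$. For $c$ near $c^*$, the slope $t=\Phi'(c)$ satisfies*
$$c-c^*=G\big(t,\ \mathrm{sgn}(t)|t|^{1/(1-k)}\big),$$
*with $G$ real analytic near $(0,0)$. As $c\to c^*$, the gap has width $|\bar l-w|\sim\big(m_a|t|/(\gamma\rho_0(w))\big)^{1/(1-k)}$.*

*(iii) The function $c\mapsto\Phi(c)$ is analytic at $c^*$ if and only if $k=2j/(2j+1)$ for an integer $j\ge1$.*

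The hole-closing line $\bar c(w)$ of [1] therefore has no separate counterpart here: a gap is open at every atypical fraction. At the exponents in (iii), the gap moves from one side of the wall to the other without leaving any singularity in $\Phi$.

## 4. Derivation of the singular behaviour

We work with the Legendre transform $F(t)=\sup_c[t(c-c^*)-\Phi(c)]$. For $t>0$,

$$F(t)=\sup_\mu\big\{t(\mu(\overline\Omega)-c^*)-\mathcal E[\mu]+\mathcal E[\mu_0]\big\}.\tag{6}$$

Changing the sign of $t$ exchanges $\Omega$ with its exterior, so we take $t>0$ unless stated otherwise.

In a small tubular neighbourhood $T$ of $\partial\Omega$ write $x=y+r\,\mathbf n(y)$, with $y\in\partial\Omega$ and $\mathbf n$ the inward normal. Fix two smooth compactly supported cutoffs with values in $[0,1]$. The first, $\chi$, is supported in $T$ and equals 1 near $\partial\Omega$. The second, $\chi_0$, equals 1 on a ball containing $\Sigma\cup\{\zeta_0\le1\}$.

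If $t\le1$ and $U\in C_c^\infty$ satisfies $U\ge\chi_01_{\overline\Omega}$, then $t1_{\overline\Omega}-\zeta_0\le tU$. So (2) and the Cauchy–Schwarz inequality give

$$F(t)\le\frac{t^2}{2\gamma}\|U\|_{a/2}^2+t\int(U-1_\Omega)\,d\mu_0.\tag{7}$$

If $\eta\in C_c^\infty(T)$ has zero mass and $\rho_0+\eta\ge0$, the choice $\mu=\mu_0+\eta$ gives

$$F(t)\ge t\int_\Omega\eta-\frac\gamma2\|\eta\|_{-a/2}^2.\tag{8}$$

The norms of thin layers are given by the next lemma, proved in Appendix B.

**Lemma 2.** *Let $\psi^\delta\to\psi$ in $C_c^\infty(\partial\Omega\times\mathbb R)$ as $\delta\downarrow0$, and put $\Psi_\delta(x)=\psi^\delta(y,r/\delta)$. For $s>-1/2$,*

$$\delta^{2s-1}\|\Psi_\delta\|_s^2\to\int_{\partial\Omega}\|\psi(y,\cdot)\|_s^2\,dy.\tag{9}$$

### 4.1. The layer at a flat boundary

Let $\Theta=1_{[0,\infty)}$. For $a<2$ and $z\ne0$,

$$\Lambda^a\Theta(z)=S(z):=C_a\,\mathrm{sgn}(z)|z|^{-a},\qquad C_a=\Gamma(a)\sin(\pi a/2)/\pi.$$

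Define $K_a=\inf\mathcal J[\phi]$ over bounded integrable $\phi\ge0$ on $\mathbb R$, where

$$\mathcal J[\phi]=\begin{cases}\frac12\|(\Theta+\phi)'\|_{a/2-1}^2+\int\phi,&a>1,\\[2pt]\frac12\|\phi\|_{a/2}^2+\int S\phi+\int\phi,&a<1.\end{cases}\tag{10}$$

Let $H$ be the distribution function of the probability density proportional to $z^{a/2-1}(1-z)^{a/2}$ on $(0,1)$. It is a regularised incomplete beta function.

**Lemma 3.** *(i) Let $0<a\le2$, $a\ne1$. Then $\Lambda^aH=m_a$ on $(0,1)$, and (5) holds. The minimiser is $\phi_*(z)=\big(1-H(-z/m_a^{1/a})\big)1_{z<0}$. For $a<1$, the function $\eta_*=\Lambda^a\phi_*$ satisfies $1+S+\eta_*\ge0$ and $K_a=-\frac12\|\eta_*\|_{-a/2}^2$.*

*(ii) Let $a>1$. Then $K_a>0$. For any $\epsilon>0$ and any integer $n\ge a/4$, there are a smooth $u\ge\Theta$ with $u-\Theta$ compactly supported, and a function $\eta=\psi^{(2n)}\ge-1$ with $\psi\in C_c^\infty(\mathbb R)$, such that*

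$$\mathcal J[u-\Theta]\le K_a+\epsilon,\qquad\int_0^\infty\eta-\tfrac12\|\eta\|_{-a/2}^2\ge K_a-\epsilon.$$

*Proof.* (i) For $a=2$, $\Lambda^2H=2\cdot1_{(0,1)}-2\delta_0$. Let $a<2$. Up to a constant, $H'$ is the Martin kernel of $(0,1)$ with pole at 0, so $\Lambda^aH'=0$ on $(0,1)$ [24]. Hence $\Lambda^aH$ is constant there.

Off $[0,1]$ we have $\Lambda^aH=S*H'$, which is negative on $(-\infty,0)$ and decreasing on $(1,\infty)$. Since $H$ is $C^{1+a/2}$ near 1, $\Lambda^aH$ is continuous at 1. The constant is therefore

$$C_a\,\frac{B(a/2,1-a/2)}{B(a/2,1+a/2)}=m_a.$$

Near 0, $\Lambda^aH$ is $O(|z|^{-a/2})$. It has no part concentrated at 0, because its Fourier transform is $O(|\xi|^{a/2-1})$ at infinity. So $\Lambda^aH\le m_a$ on $\mathbb R$ for all $a\le2$.

It follows that the first variation $1+\Lambda^a(\Theta+\phi_*)$ of $\mathcal J$ at $\phi_*$ is nonnegative, and vanishes where $\phi_*>0$. By convexity, $\phi_*$ is the minimiser.

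Under $\phi\mapsto\phi(\cdot/\lambda)$, the term $\int\phi$ scales as $\lambda$ and the rest of $\mathcal J$ as $\lambda^{1-a}$. Stationarity at $\lambda=1$ gives $K_a=\frac a{a-1}\int\phi_*$. The mean of the beta law gives $\int\phi_*=m_a^{1/a}a/(2(a+1))$, which proves (5). For $a<1$, the identity $\int\phi_*(1+S+\eta_*)=0$ gives the last assertion.

(ii) Along a minimising sequence, $\Theta+\phi$ minus a fixed smooth step is bounded in $L^1\cap H^{a/2}$. Weak compactness and Fatou's lemma give a minimiser $u_*=\Theta+\phi_*$. It is not constant, so $K_a>0$.

Let $\theta_\epsilon$ be a smooth probability density supported in $[-\epsilon,0]$. Then $u_**\theta_\epsilon\ge\Theta*\theta_\epsilon\ge\Theta$. Cutting off $u_**\theta_\epsilon-\Theta$ at a large distance gives functions $u$ whose cost tends to $K_a$.

Now put $\eta_*=\Lambda^au_*$, so that $\|\eta_*\|_{-a/2}=\|u_*'\|_{a/2-1}$. Nonnegative variations of $u_*$ give $\eta_*\ge-1$. Let $X$ be the Hilbert space with squared norm $\|\eta\|_{-a/2}^2+\|\eta\|_1^2$. It embeds in $L^\infty$. The functions $\psi^{(2n)}$ are dense in $X$: first approximate $\hat\eta$ in $C_c^\infty(\mathbb R\setminus\{0\})$, then cut off the $2n$-fold primitive. Since $a>1$, the functional

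$$L(\eta)=\int_0^\infty\eta=\frac i{2\pi}\int\frac{\hat\eta(\xi)}\xi\,d\xi$$

extends continuously to $X$.

Put $\eta_\epsilon=\eta_**\theta_\epsilon(-\cdot)\in X$. The variation of $u_*$ towards $\Theta*\theta_\epsilon$ gives

$$L(\eta_\epsilon)\ge\|\eta_*\|_{-a/2}^2+\int\phi_*-\epsilon.$$

Thus $\eta_\epsilon\ge-1$ and $L(\eta_\epsilon)-\frac12\|\eta_\epsilon\|_{-a/2}^2\ge K_a-\epsilon$. Multiply $\eta_\epsilon$ by a number slightly below 1 and approximate it in $X$. As $\epsilon$ is arbitrary, this proves (ii). ∎

### 4.2. The case $a>1$

Put $\delta=(t/\gamma)^{1/a}$. Choose a smooth function $\rho$ on $\partial\Omega$ with $0<\rho<\rho_0$. Put $\ell=\rho^{-1/a}$ and $z=r/(\delta\ell(y))$, and take $u$, $\psi$, $\eta$ from Lemma 3(ii).

In (7) use $U=u(z)$, continued by $\chi_01_\Omega$ outside the layer. Apply Lemma 2 to the part of $\delta\nabla U$ in the layer, with $s=a/2-1$. The rest of $\nabla U$ does not depend on $\delta$ and is negligible. We get

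$$\limsup_{t\downarrow0}\frac{F(t)}{t\delta}\le\int_{\partial\Omega}\Big[\frac{\ell^{1-a}}2\|u'\|_{a/2-1}^2+\rho_0\ell\int(u-\Theta)\Big].$$

In (8) use the function

$$\delta^{2n}\Delta^n\big[\rho\,\ell^{2n}\psi(z)\big]=\rho(y)\eta(z)+O(\delta).$$

It has zero mass and is admissible for small $\delta$. Lemma 2 with $s=2n-a/2$ gives

$$\liminf_{t\downarrow0}\frac{F(t)}{t\delta}\ge(K_a-\epsilon)\int_{\partial\Omega}\rho^{1-1/a}.$$

Let $\rho\to\rho_0$ uniformly and then $\epsilon\to0$. The two bounds meet, and

$$F(t)\sim\mathcal A\,|t|^{1+1/a}.\tag{11}$$

### 4.3. The case $a=1$

Fix a smooth $u$ with $\Theta\le u\le1$ that vanishes for $z\le-1$. Let $U=u(r/\delta)$, continued as before, where now $\delta=Mt$ with $M$ large and fixed. We have

$$\|U\|_{1/2}^2=c_d\int\frac{\|U(\cdot+h)-U\|_{L^2}^2}{|h|^{d+1}}\,dh,\qquad c_d\int_{\mathbb S^{d-1}}|e\cdot\mathbf n|\,de=\frac1\pi.$$

The second identity follows from $\int_0^\infty(2-2\cos s)s^{-2}ds=\pi$. The numerator is $O(\min(|h|^2/\delta,|h|,1))$. For $\delta\ll|h|\ll1$ it equals $\int_{\partial\Omega}|h\cdot\mathbf n|+o(|h|)$. Hence $\|U\|_{1/2}^2\sim\pi^{-1}|\partial\Omega|\log(1/t)$. The second term in (7) is $O(t^2)$.

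For (8), take $\eta=(t/\gamma)\,\chi\,(\Lambda^1U-C_\delta)$, with the constant $C_\delta$ chosen to give zero mass. Write this as $(t/\gamma)(\Lambda^1U-e_\delta)$. Since $\int\Lambda^1U=0$, the function $e_\delta$ has zero mass, and it is $O((1+|x|)^{-d-1})$ uniformly in $\delta$. So $\|e_\delta\|_{-1/2}=O(1)$.

Since $|\Lambda^1U|\le C/\delta$, the function $\eta$ is admissible for large $M$. Moreover,

$$t\int U\eta-\frac\gamma2\|\eta\|_{-1/2}^2=\frac{t^2}{2\gamma}\big(\|U\|_{1/2}^2-\|e_\delta\|_{-1/2}^2\big),$$

and replacing $U$ by $1_\Omega$ in the first integral costs $O(t^2)$. Therefore

$$F(t)\sim\frac{|\partial\Omega|}{2\pi\gamma}\,t^2\log(1/|t|).\tag{12}$$

### 4.4. The case $a<1$

Here the layer contributes less than the response of the rest of the gas. We must first subtract that response to arbitrarily high order.

*Removing the jump.* Put $\nu=\gamma^{-1}\chi\Lambda^a(\chi1_\Omega)+C\chi$, with $C$ chosen so that $\int\nu=0$. It differs from $\gamma^{-1}\Lambda^a(\chi1_\Omega)$ by a smooth function that is $O(|x|^{-d-a})$ together with all its derivatives. Hence

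$$g*\nu=1_\Omega-f\quad\text{off }\partial\Omega,\qquad f\in C^\infty(\mathbb R^d)\cap L^\infty.$$

Rescaling the singular integral for $\Lambda^a$ by $|r|$ gives, uniformly in $y$,

$$\nu=\gamma^{-1}S(r)(1+o(1))\qquad\text{as }r\to0.\tag{13}$$

Integrating $|x-x'|^{-k}$ over $y$ and $y'$ gives at most $C|r-r'|^{a-1}$. By the 1d Hardy–Littlewood–Sobolev inequality, a function $e$ supported in $T$ with $|e|\le q(r)$ therefore satisfies

$$\|e\|_{-a/2}\le C\|q\|_{L^{2/(1+a)}(\mathbb R)}.\tag{14}$$

In particular $|\nu|$ has finite energy. Since $k>d-1$, measures of finite energy do not charge $\partial\Omega$.

*The regular part.* The response to the smooth field $f$ is described by the following lemma, proved in Appendix C.

**Lemma 4.** *Assume (B) and fix $n$. There are a map $X_t=\mathrm{id}+\sum_{j=1}^nt^jv_j$, with $v_j\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, and a polynomial $\lambda(t)$ with the following property. Let $\rho_t$ be the image of $\rho_0$ under $X_t$, and let $\zeta_t=g*\rho_t+V-tf-\lambda(t)$. For small $t$ of either sign, $\zeta_t\ge-C|t|^{n+1}$ on $\mathbb R^d$, and $|\zeta_t|\le C|t|^{n+1}$ on $X_t(\Sigma)$.*

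Take $n>1/a$. The signed density $\tilde\rho_t=\rho_t+t\nu$ has mass one and satisfies $g*\tilde\rho_t+V-t1_\Omega=\lambda(t)+\zeta_t$. Expanding the functional in (6) around it gives

$$F(t)=R(t)-Q(t)+O(|t|^{n+1}),\qquad Q(t)=\inf_\mu\Big\{\frac\gamma2\|\mu-\tilde\rho_t\|_{-a/2}^2+\int\zeta_t\,d\mu\Big\}.\tag{15}$$

Here $R(t)$ is the value of that functional at $\tilde\rho_t$:

$$R(t)=\mathcal E[\rho_0]-\mathcal E[\rho_t]+t\Big(\int f\rho_t-\int V\nu-c^*\Big)+t^2\Big(\int_\Omega\nu-\frac\gamma2\|\nu\|_{-a/2}^2\Big).$$

Changing variables by $X_t$ shows that $R$ is $C^\infty$ through $t=0$. The remaining term $Q$ is the cost of making $\tilde\rho_t$ nonnegative.

Put $\delta=(t/\gamma)^{1/a}$, $\ell=\rho_0(y)^{-1/a}$ and $z=r/(\delta\ell)$. By (13), uniformly for bounded $z$,

$$\tilde\rho_t=\rho_0(y)\big(1+S(z)\big)+o(1)\,(1+|z|^{-a}).\tag{16}$$

*Lower bound on $Q$.* Let $\phi\in C_c^\infty(\mathbb R)$ be nonnegative, and put $\varphi(x)=t\phi(z)$. For $\mu\ge0$,

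$$\frac\gamma2\|\mu-\tilde\rho_t\|_{-a/2}^2\ge-\int\varphi\tilde\rho_t-\frac{\|\varphi\|_{a/2}^2}{2\gamma}=-t\delta\Big(\mathcal J[\phi]\int_{\partial\Omega}\rho_0^{1-1/a}+o(1)\Big),$$

by (16) and Lemma 2. Taking mollifications of $\phi_*$ gives $Q(t)\ge(|\mathcal A|-o(1))\,t^{1+1/a}$.

*Upper bound on $Q$.* The function $\eta_*=S*\phi_*'$ is continuous off 0. It is $O(|z|^{-a})$ at 0 and $O(|z|^{-1-a})$ at infinity. Fix $a'$ with $a<a'<(1+a)/2$, and put $q(z)=\min(|z|^{-a'},|z|^{-1})$, which lies in $L^{2/(1+a)}$. For any $\epsilon>0$ there is $\eta\in C_c^\infty(\mathbb R)$ with $|\eta-\eta_*|\le\epsilon q$. Then $\|\eta-\eta_*\|_{-a/2}\le C\epsilon$.

Put $\eta_\delta=\rho_0(y)\eta(z)$, and let $e_\delta$ be the negative part of $\tilde\rho_t+\eta_\delta$. Since $|t\nu|\le C|z|^{-a}$, it is supported where $z$ is bounded. By (16) and $1+S+\eta_*\ge0$, we have $e_\delta\le C\epsilon\,q(r/\delta)$ for small $t$. So (14) gives $\|e_\delta\|_{-a/2}\le C\epsilon\,\delta^{(1+a)/2}$.

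The nonnegative density $\tilde\rho_t+\eta_\delta+e_\delta$ has mass $1+O(\delta)$. Correct the mass with a multiple of a fixed smooth bump in $T\setminus\partial\Omega$. This preserves positivity, and the correction has norm $O(\delta)=o(\delta^{(1+a)/2})$. The result is a probability density supported in $X_t(\Sigma)$. By Lemma 2,

$$\limsup_{t\downarrow0}\frac{Q(t)}{t\delta}\le\frac12\|\eta_*\|_{-a/2}^2\int_{\partial\Omega}\rho_0^{1-1/a}+C\epsilon.$$

By Lemma 3(i) this matches the lower bound. For $t<0$, (15) holds with the same $R$, and both bounds hold with $r$ replaced by $-r$. Since $\mathcal A<0$,

$$F(t)=R(t)+\mathcal A\,|t|^{1+1/a}+o(|t|^{1+1/a}).\tag{17}$$

As $F\ge0=F(0)$, we have $R(0)=R'(0)=0$. Using (8) with $t$ times a suitable fixed function shows that $\sigma^2:=R''(0)>0$.

### 4.5. Proof of Theorem 1

By convexity, $\Phi(c^*+\kappa)=\sup_t[t\kappa-F(t)]$. Since $F$ is convex and positive for $t\ne0$, the maximisers tend to 0 with $\kappa$. Parts (i) and (ii) follow from (11) and (12).

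For (iii), let $R^*$ be the local Legendre transform of $R$, which is smooth. Let $t_0$ and $t_1$ be maximisers for $R$ and for $F$. Both are asymptotic to $\kappa/\sigma^2$, and

$$R^*(\kappa)-(F-R)(t_0)\le\Phi(c^*+\kappa)\le R^*(\kappa)-(F-R)(t_1).$$

Now use (17), and take for $P$ a Taylor polynomial of $R^*$ of high enough degree. ∎

## 5. Number distribution of the harmonically confined 1d gas

We now prove Theorem 2, so $a=1-k$. Fix $c\ne c^*$ and let $t$ be a subgradient of $\Phi$ at $c$. It has the sign of $c-c^*$. Let $D$ be the closed favoured region: $D=\overline\Omega$ if $t>0$, and $D=\mathbb R\setminus\Omega$ if $t<0$.

The even measure $\mu_c$ attains the supremum in $F(t)$. So it is the equilibrium measure in the field $V-|t|1_D$, and it gives $D$ exactly the prescribed mass. Put $Y=g*\mu_c+V$. For some constant $\lambda$,

$$Y\ge\lambda+|t|1_D\ \text{ a.e.},\qquad Y\le\lambda+|t|1_D\ \text{ on }\operatorname{supp}\mu_c.\tag{18}$$

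Since $k>-1$, we have $g''>0$ off the origin. Hence $Y''\ge1$ off the support.

### 5.1. Shape of the density

The components of $D$ and of its complement cut the line into three regions, each of positive mass. A gap of the support with both ends in one region would contradict (18), by the convexity of $Y$. So the support meets each region in an interval.

The intervals outside $D$ stay away from $\pm w$. For $k<0$ this follows from (18) and the continuity of $Y$. For $k>0$, suppose one of them reaches $w$. Then $Y=\lambda$ on one side of $w$ and $Y\ge\lambda+|t|$ on the other, almost everywhere. The singular integral for $\mu_c=\gamma^{-1}\Lambda^a(Y-V)$ then tends to $-\infty$ on the first side, which is impossible.

No interval is a single point. For $k>0$ an atom has infinite energy. For $k<0$ an isolated atom is a strict local maximum of $Y$, contrary to (18).

Thus $Y$ is constant on each of three disjoint compact intervals. It follows that $\mu_c$ minimises $\mathcal E$ among all *signed* distributions in $H^{-a/2}$ on these intervals with the same three masses.

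Consider this linear problem for arbitrary nearby endpoints and masses, and map each interval to $[-1,1]$. Its quadratic form depends analytically on the parameters and is coercive on variations of zero mass. So its solution and its energy are analytic in the parameters.

The Gegenbauer polynomials $C_n^{(k/2)}$ satisfy the Pólya–Szegő identity [23] on $(-1,1)$:

$$\int_{-1}^1\frac{(1-s^2)^{-a/2}\,C_n^{(k/2)}(s)}{|x-s|^k}\,ds=\frac{\pi\,\Gamma(n+k)}{\cos(\pi k/2)\,\Gamma(k)\,n!}\,C_n^{(k/2)}(x).$$

The eigenvalues are nonzero and behave as a power of $n$. On each interval $[\alpha,\beta]$, the potential of the trap and of the other two intervals is analytic, so its Gegenbauer coefficients decay exponentially. The density there is therefore

$$\omega(x)\,p(x),\qquad\omega=\big((x-\alpha)(\beta-x)\big)^{-a/2},$$

with $p$ jointly analytic in the parameters and in $x$ near $[\alpha,\beta]$.

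Call an endpoint $e$ *soft* if $p(e)=0$, and *hard* otherwise. At a soft endpoint, $Y$ is $C^1$ and $Y'(e)=0$. At a hard endpoint, $Y$ decreases with infinite slope on leaving the support, which (18) allows only at $\pm w$. By strict convexity, a gap cannot have two soft ends. So each gap has one hard end, at $\pm w$, and the other four endpoints are soft. This gives the supports in (i).

Finally, $p$ has no multiple zero on its closed interval. At such a zero $x_0$ the density would be locally $C^{2-a/2}$ and $O(|x-x_0|^{2-a/2})$. Then $Y$ would be $C^2$ near $x_0$, with $Y''(x_0)=1+\int g''(x_0-x)\,d\mu_c(x)>0$. But $Y$ is constant on the interval. So $p>0$, except for simple zeros at the soft endpoints. This gives the exponents in (i).

### 5.2. Analyticity away from $c^*$

We solve the four equations $p(e)=0$ for the four soft endpoints. At the true solution, the derivative of the density with respect to a soft endpoint $e$ is

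$$\omega\Big(\partial_ep+\frac a2\,\frac{p}{x-e}\Big)$$

on the interval containing $e$, and $\omega\,\partial_ep$ on the other two. Because $p(e)=0$, it has finite energy. It has zero mass and constant potential on each interval, so it vanishes.

The Jacobian of the four equations is therefore diagonal, with entries $(1-a/2)\,p'(e)\ne0$. The implicit function theorem gives an analytic branch of symmetric solutions for nearby $(c,w)$.

On this branch the density stays nonnegative, because its zeros are simple. Each component of the complement of the support has a soft end and lies in the same region as that end. By convexity, $Y$ exceeds its value at that end throughout the component. These are the sufficient conditions for a minimum in (3), so the branch is $\mu_c$. This proves (i).

### 5.3. Convergent expansion at $c^*$

Let $0<k<1$ and put $b=\bar l-w$, which has the sign of $t$. By Theorem 1(iii) and convexity, $t\sim(c-c^*)/\sigma^2$. Integrating $Y''\ge1$ across the gap gives $b^2\le2|t|$.

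Define $\Pi(z)=(Y(w)-Y(w+bz))/t$ on $[0,1]$, extended by 0 on the left and by 1 on the right. It is a continuous distribution function. On $[-l,l]$,

$$Y=\text{const}+t\int_0^11_{(-w-bz,\,w+bz)}\,d\Pi(z).\tag{19}$$

*The density in terms of $\Pi$.* For $0<y<l$ put $s_y(x)=S(x+y)-S(x-y)$, so that $g*s_y=\gamma1_{(-y,y)}$. By Riesz's balayage formula [22], the part of $s_y$ outside $[-l,l]$ has the same potential on $(-l,l)$ as the density $(l^2-x^2)_+^{-a/2}\mathcal B(x,y,l)$, where

$$\mathcal B(x,y,l)=\frac{\sin(\pi a/2)}\pi\int_{|x'|>l}\frac{(x'^2-l^2)^{a/2}s_y(x')}{|x-x'|}\,dx'.$$

This function is even in $x$ and continuous up to $x=\pm l$. It is jointly analytic for $|x|<l$, and $\mathcal B(l,y,l)$ is analytic too. On $(-l,l)$ put

$$\mathcal K(x,y,l)=\gamma^{-1}\Big[s_y(x)+(l^2-x^2)^{-a/2}\big(\mathcal B(x,y,l)-\mathcal B(l,y,l)\big)\Big].$$

Its potential on $(-l,l)$ is $1_{(-y,y)}$ plus a constant. By scaling, $\rho^l=A_0(l^2-x^2)_+^{1-a/2}$ has potential $-V$ plus a constant there.

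Subtract $\rho^l+t\int\mathcal K\,d\Pi$ from the density $\varrho$ of $\mu_c$. By (19) the difference has constant potential, so it is a multiple of $(l^2-x^2)^{-a/2}$. The multiple is zero because $\pm l$ are soft. Hence

$$\varrho(x)=\rho^l(x)+t\int_0^1\mathcal K(x,w+bz,l)\,d\Pi(z).\tag{20}$$

The mass $M(y,l)=\int_{-l}^l\mathcal K\,dx$ is analytic and homogeneous of degree $1-a$. Normalisation reads

$$1=(l/l_0)^{3-a}+t\int_0^1M(w+bz,l)\,d\Pi(z).\tag{21}$$

As $c\to c^*$, (2) gives $\mu_c\to\mu_0$, so $\liminf l\ge l_0>w$. The last term of (21) is then $O(|t|\,l^{1-a})$, and so $l\to l_0$.

*The equation in the gap.* The kernel $\mathcal R=\mathcal K+\gamma^{-1}S(x-y)$ is analytic near $(w,w,l_0)$. Put $\vartheta=|t|\,|b|^{-a}/\gamma$. By (20), the vanishing of $\varrho$ in the gap becomes

$$\vartheta\,\Lambda^a\Pi(z)=h(z):=\rho^l(w+bz)+t\int_0^1\mathcal R(w+bz,w+bz',l)\,d\Pi(z'),\qquad0<z<1.$$

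Let $\mathcal G$ be the Green operator of $\Lambda^a$ on $(0,1)$ with zero exterior data. It is bounded on $C[0,1]$. As $z\uparrow1$, $(1-z)^{-a/2}\mathcal Gv(z)$ tends to a fixed positive multiple of $\langle v\rangle$, the average of $v$ with the Martin weight $z^{a/2}(1-z)^{a/2-1}$ [24].

By Lemma 3(i), $\Pi-H=\mathcal G(h/\vartheta-m_a)$. The left side is $O(1-z)$, since $Y$ is $C^1$ at the soft endpoint. Therefore

$$\vartheta=\frac{\langle h\rangle}{m_a},\qquad\Pi=H+m_a\,\mathcal G\Big(\frac h{\langle h\rangle}-1\Big).\tag{22}$$

Integrate by parts in the integrals against $d\Pi$. Then (21) and the second equation of (22) form an analytic system for $(\Pi,l)\in C[0,1]\times\mathbb R$, in which we treat $t$ and $b$ as independent parameters. At $t=b=0$ it reduces to $\Pi=H$ and $(l/l_0)^{3-a}=1$, and its derivative is invertible. So it has a locally unique solution, analytic in $(t,b)$.

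The true $(\Pi,l)$ is this solution. Indeed $l\to l_0$ and $h\to\rho_0(w)$ uniformly, so $\Pi\to H$ by (22).

In particular $\vartheta=\vartheta(t,b)$ is analytic, with $\vartheta(0,0)=\rho_0(w)/m_a$. With $\tau=\mathrm{sgn}(t)|t|^{1/a}$, the definition of $\vartheta$ reads

$$b=\tau\,\big(\gamma\,\vartheta(t,b)\big)^{-1/a}.$$

A second use of the implicit function theorem makes $b$ analytic in $(t,\tau)$ and gives the stated gap width.

It remains to compute $c$. The integral $\int_{-w}^w\mathcal K\,dx$ is an analytic function of $(y,l)$ minus $2C_a|y-w|^{1-a}/(\gamma(1-a))$. Since $t|b|^{1-a}=\gamma\vartheta b$, equation (20) gives

$$c=(\text{an analytic function of }t,b)-\frac{2C_a}{1-a}\,\vartheta\,b\int_0^1z^{1-a}\,d\Pi(z).$$

The last integral equals $1-(1-a)\int_0^1z^{-a}\Pi\,dz$, which is continuous and affine in $\Pi$. So $c$ is analytic in $(t,\tau)$, which proves (ii).

*Proof of (iii).* If $k=2j/(2j+1)$, then $\tau=t^{2j+1}$. So $c$ is an analytic function of $t$, with derivative $\sigma^2>0$ at 0, and its inverse $\Phi'$ is analytic. For every other $k$ with $0<|k|<1$, the exponent in Theorem 1 is not an even integer, so $\Phi$ is not analytic at $c^*$. ∎

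## 6. Conclusions

Under assumption (A), and (B) when $k>d-1$, the singularity of the counting LDF of a long-range Riesz gas comes from a layer of width $|t|^{1/(d-k)}$ along the boundary, where $t$ is the difference of chemical potentials. For $k\ne d-1$ this layer contributes the term $\mathcal A|t|^{1+1/(d-k)}$ to $F$. The term dominates when $k<d-1$ and is a correction to the quadratic response when $k>d-1$. In one dimension its order diverges as $k\uparrow1$, which is consistent with the analyticity at $c^*$ found in [1] for $k>1$.

Our results concern the LDF, with $N\to\infty$ taken before $c\to c^*$. They do not determine the cumulants at finite $N$. It would be interesting to find how the cumulants of order above $1+1/(d-k)$ scale. We have also not treated the marginal case $k=d$, or boundaries that meet the edge of the gas.

## Appendix A. Large deviation form

We prove Proposition 1. By [25, Theorem 2.5 and its proof], the empirical measure satisfies a large deviation principle with speed $B_N$ and good rate function $\mathcal E-\mathcal E[\mu_0]$, and the partition function satisfies $B_N^{-1}\log Z_N\to-\mathcal E[\mu_0]$. The sets $\{\mu(\Omega)\le c+\epsilon,\ \mu(\overline\Omega)\ge c-\epsilon\}$ are closed. Letting $\epsilon\downarrow0$ gives the upper bound on the probability.

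For the lower bound, split $\mu_c$ into measures of masses $c$ and $1-c$, carried by $\overline\Omega$ and by $\mathbb R^d\setminus\Omega$. Truncate each to a large ball and restore its mass. Cut each into finitely many small pieces, translate every piece slightly to its own side of $\partial\Omega$, and mollify. The energy changes by an arbitrarily small amount. This follows from dominated convergence, in real space for the truncation and in Fourier space for the other steps.

Draw $n_N$ and $N-n_N$ independent points from the two resulting bounded densities. Jensen's inequality for this product law gives the lower bound, because its entropy is $O(N)=o(B_N)$. The conditional convergence follows by applying the upper bound outside a neighbourhood of $\mu_c$. ∎

## Appendix B. Norms of thin layers

We prove Lemma 2. Let $\lambda_\delta$ be the image of the measure $(2\pi)^{-d}\delta^{-1}|\hat\Psi_\delta|^2d\xi$ under $\xi\mapsto\delta\xi$. The left side of (9) is $\int|\xi|^{2s}d\lambda_\delta$. The Fourier transform of $\lambda_\delta$ is

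$$\frac1\delta\int\Psi_\delta(x)\Psi_\delta(x+\delta h)\,dx\ \longrightarrow\ \int_{\partial\Omega}\int\psi(y,z)\,\psi(y,z+h\cdot\mathbf n(y))\,dz\,dy.$$

By Lévy's theorem, $\lambda_\delta$ converges weakly to the image of $(2\pi)^{-1}|\hat\psi(y,\upsilon)|^2dy\,d\upsilon$ under $(y,\upsilon)\mapsto\upsilon\,\mathbf n(y)$, where $\hat\psi$ is the transform in $z$. It remains to show that $|\xi|^{2s}$ is uniformly integrable.

At infinity this holds because every moment $\int|\xi|^{2j}d\lambda_\delta=\delta^{2j-1}\|\nabla^j\Psi_\delta\|_{L^2}^2$ is bounded. Near the origin, let $\Gamma_R$ be the normalised Gaussian of width $R=\delta/\epsilon$. Every ball of radius $R$ meets the layer in volume at most $C\delta R^{d-1}$. Hence

$$\lambda_\delta(|\xi|\le\epsilon)\le C\delta^{-1}\|\Psi_\delta\|_{L^1}\|\Psi_\delta*\Gamma_R\|_{L^\infty}\le C\delta/R=C\epsilon.$$

This is enough for $s>-1/2$. ∎

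## Appendix C. Response to a smooth field

We prove Lemma 4. Let $\mathcal D=\mathsf d^{-a/2}C^\infty(\Sigma)$, extended by zero. By (B), $\rho_0\in\mathcal D$. We use two results of Hörmander and Grubb [26, Proposition 1 and Theorem 2].

1. Suppose the symbol terms of a classical pseudodifferential operator of order $-a$ satisfy $p_j(x,-\xi)=(-1)^jp_j(x,\xi)$. Then it has transmission type $-a/2$, and so it maps $\mathcal D$ to $C^\infty(\Sigma)$.
2. Convolution with $g$ is such an operator. It is elliptic with factorisation index $-a/2$. Hence, if $\eta\in H^{-a/2}$ is supported in $\Sigma$ and $g*\eta\in C^\infty(\Sigma)$, then $\eta\in\mathcal D$.

Write $X_t(x)-X_t(x')=(I+\sum_jt^jM_j(x,x'))(x-x')$, with smooth bounded matrices $M_j$. For small $t$, each $t$-derivative of $g(X_t(x)-X_t(x'))$ is $O(|x-x'|^{-k})$. So, uniformly on $\mathbb R^d$,

$$\zeta_t(X_t(x))=\zeta_0(x)+\sum_{j=1}^nt^jZ_j(x)+O(|t|^{n+1}),\tag{C1}$$

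with bounded functions $Z_j$.

Each Taylor coefficient of the kernel is a finite sum of smooth functions of $(x,x')$ times functions of $x-x'$ that are even, smooth off 0, and homogeneous of degree $-k$. Since $0<k<d$, it defines an operator as in item 1. Hence $Z_j$ restricts to a function in $C^\infty(\Sigma)$. Also $Z_j\in C^{1+a/2}_{\rm loc}(\mathbb R^d)$, because $\rho_0\in C^{1-a/2}$ and these operators have order $-a$.

We choose $v_j$ and the coefficient $\lambda_j$ of $\lambda(t)$ inductively, so that $Z_j=0$ on $\Sigma$. An integration by parts gives

$$Z_j=v_j\cdot\nabla\zeta_0-g*\operatorname{div}(\rho_0v_j)-\lambda_j+h_j.$$

Here $h_j$ is smooth on $\Sigma$ and is determined by $v_1,\dots,v_{j-1}$. The first term vanishes on $\Sigma$. The Lax–Milgram lemma gives a constant $\lambda_j$ and an $\eta\in H^{-a/2}$ of zero mass, supported in $\Sigma$, with $g*\eta=h_j-\lambda_j$ inside $\Sigma$. By item 2, $\eta\in\mathcal D$.

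It remains to solve $\operatorname{div}(\rho_0v_j)=\eta$. In normal coordinates at $\partial\Sigma$, with Jacobian $\mathsf j$, a local solution is

$$\frac{\mathbf n}{\rho_0\,\mathsf j}\int_0^r\eta\,\mathsf j\,dr'.$$

It is smooth up to the boundary, because the integral is $r^{1-a/2}$ times a smooth function and $\rho_0$ is $r^{1-a/2}$ times a positive one. Cut this field off away from $\partial\Sigma$. The remaining source is smooth, has zero mass, and is compactly supported in the connected interior of $\Sigma$. It is therefore the divergence of a smooth field compactly supported there, which we divide by $\rho_0$. The sum of the two fields, extended smoothly outside $\Sigma$, is $v_j$.

Now each $Z_j$ is bounded, locally $C^{1+a/2}$, and zero on $\Sigma$. By (B), $|Z_j|\le C\zeta_0$. For small $t$, (C1) then gives $\zeta_t\circ X_t\ge\frac12\zeta_0-C|t|^{n+1}$ everywhere, and $|\zeta_t\circ X_t|\le C|t|^{n+1}$ on $\Sigma$. ∎

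## References

1. J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel, G. Schehr, *Full counting statistics of 1d short-range Riesz gases in confinement*, arXiv:2403.18750.
2. S. N. Majumdar, G. Schehr, J. Stat. Mech. (2014) P01012.
3. F. D. Cunden, P. Facchi, M. Ligabò, P. Vivo, arXiv:1702.05071.
4. S. N. Majumdar, C. Nadal, A. Scardicchio, P. Vivo, Phys. Rev. Lett. 103 (2009) 220603.
5. R. Marino, S. N. Majumdar, G. Schehr, P. Vivo, Phys. Rev. Lett. 112 (2014) 254101.
6. A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit, G. Schehr, J. Phys. A 51 (2018) 295001.
7. A. Flack, S. N. Majumdar, G. Schehr, J. Stat. Mech. (2022) 053211.
8. B. Jancovici, J. L. Lebowitz, G. Manificat, J. Stat. Phys. 72 (1993) 773.
9. R. Allez, J. Touboul, G. Wainrib, J. Phys. A 47 (2014) 042001.
10. S. N. Armstrong, S. Serfaty, O. Zeitouni, Potential Anal. 41 (2014) 945.
11. C. W. J. Beenakker, Phys. Rev. Research 5 (2023) 013152.
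12. J. Boursier, arXiv:2112.05881.
13. P. Le Doussal, G. Schehr, arXiv:2408.04437.
14. L. Peilen, S. Serfaty, arXiv:2511.18623.
15. J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel, G. Schehr, arXiv:2112.00700.
16. Y. Li, Q. Wang, arXiv:2612.48113.
17. O. Savin, E. Valdinoci, Ann. Inst. H. Poincaré C 29 (2012) 479.
18. F. Bekerman, A. Figalli, A. Guionnet, Commun. Math. Phys. 338 (2015) 589.
19. S. Serfaty, *Lectures on Coulomb and Riesz gases*, arXiv:2407.21194.
20. S. Agarwal, A. Dhar, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel, G. Schehr, Phys. Rev. Lett. 123 (2019) 100603.
21. R. L. Frank, R. W. Matzke, *Minimizers for an aggregation model with attractive–repulsive interaction*, Arch. Ration. Mech. Anal. 249 (2025).
22. N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.
23. G. Pólya, G. Szegő, J. Reine Angew. Math. 165 (1931) 4.
24. N. Abatangelo, Discrete Contin. Dyn. Syst. 35 (2015) 5555.
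25. P. Dupuis, V. Laschos, K. Ramanan, arXiv:1511.06928.
26. G. Grubb, Adv. Math. 268 (2015) 478, arXiv:1310.0951.
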